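\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\one}{\mathbf{1}}
\newcommand{\real}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\col}{\mathrm{col}}
\newcommand{\nrm}[1]{[\![#1]\!]}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\def\tran{^{\mathsf T}}
\def\x{\mathbf{x}}\def\y{\mathbf{y}}\def\e{\mathbf{e}}\def\f{\mathbf{f}}
\def\g{\mathbf{g}}\def\w{\mathbf{w}}\def\h{\mathbf{h}}\def\bd{\mathbf{d}}
\def\bt{\mathbf{t}}\def\bv{\mathbf{v}}\def\bz{\boldsymbol{\zeta}}
\def\cH{\mathcal{H}}\def\cS{\mathcal{S}}\def\cE{\mathcal{E}}
\def\cN{\mathcal{N}}\def\cG{\mathcal{G}}

\title{\bfseries Bias Correction Turns Heterogeneity into Momentum:\\
Sharp Step Sizes and Rates for Non-Convex Decentralized Learning}
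\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A network of $n$ agents minimizes an average of smooth non-convex costs using noisy gradients. EXTRA, Exact-Diffusion and gradient-tracking remove the bias caused by differences between the local costs, and all are members of the stochastic unified decentralized algorithm (SUDA) of Alghunaim and Yuan. We ask what these differences do once their bias has been removed.

We show that they act on the network average as momentum. Its worst-case coefficient is $q=\alpha^2\delta^2\chi$, where $\alpha$ is the step size, $\delta$ is the dissimilarity of the local Hessians, and $\chi$ is the value of a bisection semidefinite program built from the matrices of the method. On every undirected network, the boundary between convergence and divergence tends to exactly $q=1$ as the correction is weakened. After a burn-in that does not depend on the strength of the correction, the worst-case rate after $K$ iterations is $\Theta(1/\sqrt{nK}+\sqrt\chi/K)$. The momentum can also be put to use. On rings, tori and hypercubes, adding data-independent terms that sum to zero makes unmodified gradient-tracking solve strongly-convex problems with a square-root dependence on the condition number.
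\end{abstract}

\section{Introduction}
In decentralized learning, $n$ agents exchange messages with their neighbors in a graph in order to solve
\begin{equation}\label{prob}
\min_{x\in\real^d}\ f(x)=\frac1n\sum_{i=1}^n f_i(x),
\end{equation}
where only agent $i$ can sample gradients of $f_i$. A method has \emph{linear speedup} if it matches the $O(1/\sqrt{nK})$ rate of centralized stochastic gradient descent. Its \emph{transient time} is the horizon $K$ from which it does so.

Decentralized stochastic gradient descent (\textsc{Dsgd}) \cite{lian} is biased when the $f_i$ differ. The bias is removed by EXTRA \cite{extra}, Exact-Diffusion (ED/D$^2$) \cite{ed,d2} and gradient-tracking (GT) \cite{xu}. Alghunaim and Yuan \cite{suda} wrote these methods as one recursion, SUDA, in which a matrix $B$ sets the strength of the correction. In their bounds heterogeneity appears only through the gradients at the initial point, so it seems to be a start-up effect.

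Their bounds also deteriorate without limit as $B$ becomes small, even when the initial gradients agree. It is not known how much of this deterioration is real, or what causes it. We therefore ask: \emph{what does heterogeneity do to a bias-corrected method, and how strong must the correction be?}

The mechanism is as follows. The correction cancels any constant difference between the local gradients. When the iterates move, the differences change, and the correction lags behind. The resulting disagreement is proportional to the recent velocity. Through the local Hessians it pushes the average forward, so it acts as momentum. We compute the largest possible momentum and show that it determines both the stability threshold and the rate.

\subsection{Related Works}
The closest work is \cite{suda}, which gives upper bounds for all of SUDA. For adapt-then-combine GT (ATC-GT) its transient time is $O(\max\{n^3/(1-\lambda)^2,\,n/(1-\lambda)^{8/3}\})$, where $1-\lambda$ is the spectral gap. This is listed as the best known non-convex bound for GT in \cite{song}. The spectral dependence of stochastic GT is studied further in \cite{kls,acs}. Explicit momentum \cite{dsmt} and multiple gossip rounds \cite{lu} shorten the transient time, but those methods lie outside SUDA. We know of no earlier bounds that are tight in $B$.

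We use several existing ideas. Treating each network mode as a linear filter is standard in control analyses of these methods \cite{svl,tian}. Measuring the noise through the whole spectrum follows the analysis of \textsc{Dsgd} in \cite{takezawa}. Hessian dissimilarity is a familiar parameter in federated learning \cite{scaffold}. Our potential function is a relative of the Lagrangians used in \cite{proxpda}. Our lower bounds prescribe a trajectory and then fit a function to it, as in \cite{cgt}. Local costs that sum to zero were used in \cite{chang} to make the \emph{uncorrected} gradient method diverge.

GT has been accelerated by changing its updates. For condition number $L/\mu$, the method of \cite{lilin}, building on \cite{quli}, needs $O(\sqrt{L/\mu}\,(1-\lambda)^{-3/2}\log\frac1\epsilon)$ iterations. The method of \cite{ogt} attains the optimal network dependence. We match the first of these bounds without changing the updates.

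\begin{table}[t]
\centering\small
\renewcommand{\arraystretch}{1.7}
\caption{Comparison with \cite{suda}. Damped ED is the member \eqref{damped}; its rows concern a fixed network with $n\chi_W\gg\sigma^2/(L\Delta)$ and $\theta\to0$. The quantities $\chi_K$, $\chi_W$ and $\nu\le1/(1-\lambda)$ are defined in Sections \ref{sec:alg} and \ref{sec:trans}.}
\label{table}
\begin{tabular}{lll}\toprule
& \textsc{From} \cite{suda} & \textsc{This work}\\\midrule
General member, rate & upper bound only & $\Theta\big(\frac1{\sqrt{nK}}+\frac{\sqrt{\chi_K}}K\big)$ after burn-in\\
Damped ED, step size & order $\theta$ at best & threshold $\frac{1+o(1)}\delta\sqrt{\theta/\chi_W}$\\
Damped ED, transient time & order $\theta^{-2}$ at best & $\Theta(n\chi_W/\theta)$\\
ATC-GT, transient time & $O\big(\frac{n^3}{(1-\lambda)^2}+\frac n{(1-\lambda)^{8/3}}\big)$ & $O\big(n^3\nu^2+\frac n{(1-\lambda)^2}\big)$\\\bottomrule
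\end{tabular}
\end{table}

\subsection{Main Contributions}
\begin{itemize}
\item We identify the momentum coefficient $q=\alpha^2\delta^2\chi$. Up to terms that vanish as the correction is weakened, SUDA converges if $q<1$ and can diverge if $q>1$ (Theorems \ref{thm:up} and \ref{thm:low}, Corollary \ref{cor:threshold}). This holds on every undirected network, with the exact constant.
\item We prove upper and lower rate bounds that match up to absolute constants, uniformly in $B$ (Corollary \ref{cor:rate}). The upper bound has no counterpart of the $\alpha^4$ noise term that separates GT from ED in \cite{suda}; see Table \ref{table}.
\item We show that heterogeneity added on purpose, with $q$ just below one, gives unmodified GT a Nesterov-type rate (Theorem \ref{thm:acc}).
\end{itemize}

\noindent\textbf{Notation.} Bold letters denote network vectors, such as $\x=\col\{x_i\}$ and $\nabla\f(\x)=\col\{\nabla f_i(x_i)\}$. A bar denotes the average of the blocks. An $n\times n$ matrix acts on a network vector blockwise. We write $\|\x\|_N^2=\ip{\x}{N\x}$, and $\circ$ is the entrywise product. The constants hidden in the displayed rate bounds are absolute. Transient times and Table \ref{table} also suppress $L,\Delta,\sigma,\varsigma_0$.

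\section{General Algorithm and Assumptions}\label{sec:alg}
Starting from $\x^0=\one\otimes x^0$ and $\y^0=\mathbf 0$, SUDA \cite{suda} runs
\begin{equation}\label{suda}
\x^{k+1}=A\big(C\x^k-\alpha(\nabla\f(\x^k)+\w^k)\big)-B\y^k,\qquad \y^{k+1}=\y^k+B\x^{k+1},
\end{equation}
where $\w^k$ is the gradient noise. The combination matrix $W$ is symmetric, doubly stochastic and primitive. Its eigenvalues are $\lambda_1=1,\lambda_2,\dots,\lambda_n$, and $\lambda=\max_{j\ge2}|\lambda_j|$.

\begin{assumption}[Matrices]\label{as:mat}
The matrices $A,B^2,C$ are polynomials in $W$, $B$ is symmetric, $A\one=C\one=\one$ and $B\one=0$. For $j\ge2$, the eigenvalues $a_j,p_j,\beta_j$ of $A,AC,B^2$ that correspond to $\lambda_j$ satisfy
\[
0\le a_j\le1,\qquad 0\le p_j<1,\qquad 0<\beta_j\le1-p_j.
\]
\end{assumption}
If $W\succeq0$, as in the corollaries of \cite{suda}, this covers the standard choices of $(A,B^2,C)$. These are $(W,I-W,I)$ for ED/D$^2$, $(I,I-W,W)$ for EXTRA, and $(W^{l},(I-W)^2,W^{2-l})$ with $l\in\{0,1,2\}$ for the GT variants, where $l=2$ is ATC-GT. It also covers every weaker correction. Our running example is \emph{damped ED},
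\begin{equation}\label{damped}
A=W,\qquad B^2=\theta(I-W),\qquad C=I,\qquad 0<\theta\le1.
\end{equation}

\begin{assumption}[Costs]\label{as:cost}
Each $f_i$ is $L$-smooth and each $f_i-f$ is $\delta$-smooth, with $\delta\le2L$. Moreover, $f(x^0)-f^\star\le\Delta$, where $f^\star=\inf f$, and $\frac1n\sum_i\|\nabla f_i(x^0)-\nabla f(x^0)\|^2\le\varsigma_0^2$.
\end{assumption}
The value $\delta=2L$ is always valid, so this is no stronger than the assumption in \cite{suda}.

\begin{assumption}[Noise]\label{as:noise}
Given the past, $w_1^k,\dots,w_n^k$ are independent, have mean zero, and have second moments at most $\sigma^2$.
\end{assumption}
We use the error measure and the two $B$-independent quantities
\[
\cG_K=\frac1K\sum_{k=0}^{K-1}\Ex\|\nabla f(\bar x^k)\|^2,\qquad
\tau=\max_{j\ge2}\frac1{1-p_j},\qquad \nu=\frac1n\sum_{j\ge2}\frac{a_j^2}{1-p_j}\le\tau .
\]
For all the members listed above, $\tau\le1/(1-\lambda)$.

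\section{Fundamental Transformations}\label{sec:trans}
\subsection{The Disagreement as a Filtered Gradient}
Averaging \eqref{suda} gives $\bar x^{k+1}=\bar x^k-\alpha(\overline{\nabla\f}(\x^k)+\bar w^k)$. Let $\e^k=\x^k-\one\otimes\bar x^k$. Along the $j$th eigenvector, $j\ge2$, the components $e^k$ of $\e^k$ and $g^k$ of the noisy gradient satisfy
\[
e^{k+1}=p_je^k-\beta_j\sum_{l\le k}e^l-\alpha a_jg^k,\qquad e^0=0.
\]
The generating function of $e$ is thus that of $g$ times $-\alpha a_jz(1-z)/D_j(z)$, where
\[
D_j(z)=(1-p_jz)(1-z)+\beta_jz .
\]
Expand $z/D_j(z)=\sum_{k\ge0}s_{j,k}z^k$. Let $S_k$ have eigenvalue $a_js_{j,k}$ on the $j$th eigenvector and $S_k\one=0$. Put $H_k=S_k-S_{k-1}$, and let $\cS$ and $\cH$ denote convolution with $(S_k)_{k\ge1}$ and $(H_k)_{k\ge1}$. Then
\begin{equation}\label{filter}
\e=-\alpha\cH\big(\nabla\f(\x)+\w\big).
\end{equation}
Applying $\cH$ to a sequence is the same as applying $\cS$ to its increments, with the initial value counted as the zeroth increment. The \emph{gain} of a filter is its $\ell_2$ operator norm from inputs at times $0,\dots,K-1$ to outputs at times $0,\dots,K$. The next lemma is proven in Appendix \ref{app:filter}.

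\begin{lemma}[Filter bounds]\label{lem:filter}
Fix $j\ge2$ and drop this index. Let $\bar m=\min\{1/\beta,K/(1-p)\}$ and $\eta_k=\sum_{l\le k}s_l$.
\begin{enumerate}
\item[(i)] The gain of $z(1-z)/D$ is at most $2\tau$. The gain of $z/D$ is at most $\bar m+16\tau^2$.
\item[(ii)] $|s_k|\le\tau$, \ $\sum_{k\le K}s_k^2\le\tau\bar m$, \ and $\sum_{k\ge1}(s_k-s_{k-1})^2\le2/(1-p)$.
\item[(iii)] $\eta_k\ge0$, \ $\eta_k\to1/\beta$, \ and $\sum_{l\le k}\eta_l\ge\frac k6\big(\beta+\frac{1-p}k+\frac1{k^2}\big)^{-1}$ for $k\ge1$.
\end{enumerate}
\end{lemma}

\subsection{The Average as a Momentum Method}
Call $W$ \emph{vertex-transitive} if the permutations that preserve it act transitively on the agents. In that case the projector $E$ onto an eigenspace of dimension $m$ has constant diagonal $m/n$. Suppose its eigenvalue is $\lambda_j\neq1$. The rows of an orthonormal basis matrix, scaled by $\sqrt{n/m}$, are unit vectors $h_i\in\real^m$ with Gram matrix $Q=\frac nmE$, and
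\[
\textstyle\sum_ih_i=0,\qquad W\h=\lambda_j\h .
\]
Introduce a variable $V\in\real^{d\times m}$, initialized at zero, and give agent $i$ the cost
\begin{equation}\label{split}
f_i(x)+c\,\ip{x-x^0}{Vh_i}.
\end{equation}
The added terms are $c$-smooth and sum to zero, so the objective \eqref{prob} is unchanged.

\begin{lemma}[Momentum identity]\label{lem:mom}
Run SUDA with exact gradients on the costs \eqref{split}. Let $\x,\e$ refer to the $x$-components, and let $\nabla\f$ refer to the original costs. Then
\begin{align}
\bar x^{k+1}&=\bar x^k-\alpha\overline{\nabla\f}(\x^k)+\alpha^2c^2a_j\sum_{l=1}^{k-1}s_{j,l}\,(\bar x^{k-l}-\bar x^{k-l-1}),\label{momentum}\\
\e&=-\alpha\cH\nabla\f(\x)+\alpha^2c^2\big(\tfrac1m z\cS E+\cH(Q\circ\cH)\big)\e,\label{mom:dis}
\end{align}
where $z$ is the unit delay and $Q\circ\cH$ is convolution with $(Q\circ H_l)_{l\ge1}$.
\end{lemma}
\begin{proof}
Translate so that $x^0=0$. Including the average, the response of SUDA to a gradient $l\ge1$ steps earlier is $-\alpha G_l$, with $G_l=H_l+\frac1n\one\one\tran$. The $V$-gradient of agent $i$ is $c\,x_ih_i\tran$. Hence the extra $x$-gradient is
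\[
\col\{cV_i^kh_i\}=-\alpha c^2\sum_{l=1}^k(Q\circ G_l)\x^{k-l}.
\]
The matrix $Q\circ G_l=Q\circ H_l+E/m$ is symmetric, and each of its row sums equals $\ip{h_i}{(G_l\h)_i}=a_j(s_{j,l}-s_{j,l-1})$. Averaging and summing by parts gives \eqref{momentum}. Since $\cH$ annihilates consensual vectors, \eqref{filter} gives \eqref{mom:dis}.
\end{proof}

Recursion \eqref{momentum} is a momentum method. By Lemma \ref{lem:filter}(iii), its weights sum to $\alpha^2c^2a_j/\beta_j$ in the limit. On a general network no single eigenspace need be the worst one, and the right quantity is the following. Let $M_K$ have eigenvalues $a_j\min\{1/\beta_j,K/(1-p_j)\}$ for $j\ge2$, with $M_K\one=0$. Define
\begin{equation}\label{chi}
\chi_K=\max\Big\{\frac1n\sum_{i,l}[M_K]_{il}\ip{h_i}{h_l}\ :\ \|h_i\|\le1,\ \sum_ih_i=0\Big\}.
\end{equation}
This is a semidefinite program in the Gram matrix of the $h_i$, of the kind used to relax maximum bisection \cite{fj}. As $K$ grows, $M_K$ increases to $M_\infty=A(B^2)^\dagger$ and $\chi_K$ increases to $\chi_\infty$. For damped ED,
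\[
\chi_K=\chi_W\min\{1/\theta,K\},
\]
where $\chi_W$ is the value of \eqref{chi} for the matrix $W(I-W)^\dagger$.

Set $\omega=1$ if $W$ is vertex-transitive, and $\omega=\sqrt n$ otherwise. Testing \eqref{chi} with the vectors $h_i$ above, or with a unit eigenvector, gives
\begin{equation}\label{chinorm}
\|M_K\|/\omega^2\le\chi_K\le\|M_K\|.
\end{equation}
The gap can be of order $n$. For example, let $A=W=\frac1n\one\one\tran+\lambda vv\tran$, where $v$ is the unit vector along $(n-1,-1,\dots,-1)$. Then $\chi_K\le\|M_K\|\|v\|_1^2/n\le4\|M_K\|/n$.

\section{Convergence Results}
\subsection{Momentum Below and Above One}
The first result covers $q<1$. Its proof is in Appendix \ref{app:up}.

\begin{theorem}[Convergence]\label{thm:up}
Let Assumptions \ref{as:mat}--\ref{as:noise} hold, and put $\Lambda_K=(\tau^3+\tau\|M_K\|)^{1/3}$. If
\[
q=\alpha^2\delta^2\chi_K<1\qquad\text{and}\qquad \alpha L\Lambda_K\le\frac{1-q}{16},
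\]
then
\begin{equation}\label{eq:up}
\cG_K=O\left(\Big(\frac{1+\alpha^2L\delta\chi_K}{1-q}\Big)^2\Big(\frac\Delta{\alpha K}+\frac{\alpha L\sigma^2}n+\alpha^2L^2\nu\sigma^2+\frac{\alpha^2L^2\tau\|M_K\|\varsigma_0^2}K\Big)\right).
\end{equation}
\end{theorem}

The second result, proven in Appendix \ref{app:low}, shows that $\chi$ cannot be replaced by anything smaller. The problems it constructs have no noise and no initial heterogeneity.

\begin{theorem}[Lower bounds]\label{thm:low}
Let Assumption \ref{as:mat} hold, with $\chi_\infty>0$.
\begin{enumerate}
\item[(a)] Let $0<\delta\le L$ and $\alpha\delta\sqrt{\chi_\infty}>1+2\omega\tau/\sqrt{\chi_\infty}$. There are costs satisfying Assumption \ref{as:cost} with $\varsigma_0=0$ on which SUDA with exact gradients has $f(\bar x^k)\to\infty$ and $\lim_k\|\nabla f(\bar x^k)\|>0$.
\item[(b)] Let $\delta=2L$, $\chi_K\ge\omega^2\tau^2$, $K\ge\omega\tau^2$ and $0<\alpha\le1/L$. There are costs satisfying Assumption \ref{as:cost} with $\varsigma_0=0$ on which SUDA with exact gradients has
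\[
\cG_K\ge\frac{L\Delta\sqrt{\chi_K}}{250K}.
\]
\end{enumerate}
\end{theorem}

Let $\alpha^\star$ be the largest number with the following property: for every $\alpha<\alpha^\star$, SUDA with exact gradients has $\nabla f(\bar x^k)\to0$ on all problems with constants $L$ and $\delta$, in every dimension.

\begin{corollary}[Exact threshold]\label{cor:threshold}
Let Assumption \ref{as:mat} hold, with $\chi_\infty>0$ and $0<\delta\le L$. Then
\[
1-\frac{16L\Lambda_\infty}{\delta\sqrt{\chi_\infty}}\ \le\ \alpha^\star\delta\sqrt{\chi_\infty}\ \le\ 1+\frac{2\omega\tau}{\sqrt{\chi_\infty}} .
\]
Both bounds tend to one as $\chi_\infty\to\infty$ with $n,\tau,L/\delta$ fixed. In particular, on every network with $W\succeq0$ and $\lambda>0$, damped ED has
\[
\alpha^\star=\frac{1+o(1)}\delta\sqrt{\frac\theta{\chi_W}}\qquad\text{as }\theta\to0 .
\]
\end{corollary}
\begin{proof}
The right inequality is Theorem \ref{thm:low}(a). If $t=\alpha\delta\sqrt{\chi_\infty}$ is at most the left-hand side, then $16\alpha L\Lambda_\infty\le t(1-t)\le1-t^2$. Theorem \ref{thm:up} then applies for every $K$ and gives $\sum_k\|\nabla f(\bar x^k)\|^2<\infty$. Finally, $\Lambda_\infty\le\tau+(n\tau\chi_\infty)^{1/3}$ by \eqref{chinorm}.
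\end{proof}

\subsection{The Rate of a General Member}
Let $\mathcal R_K=\inf_{0<\alpha\le1/L}\sup\cG_K$. The supremum is over all dimensions, costs and noises that satisfy Assumptions \ref{as:cost} and \ref{as:noise} with $\delta=2L$.

\begin{corollary}[Tight rate]\label{cor:rate}
Let Assumption \ref{as:mat} hold, and let $\sigma>0$ and $K\ge K_0=n^3\tau^2(L\Delta+\sigma^2+\varsigma_0^2)^2/(L\Delta\sigma^2)$. Then
\begin{equation}\label{eq:rate}
\mathcal R_K=\Theta\left(\sqrt{\frac{L\Delta\sigma^2}{nK}}+\frac{L\Delta\sqrt{\chi_K}}K\right).
\end{equation}
\end{corollary}
\begin{proof}
Drop the index $K$ from $\chi,\Lambda,M$, and choose
\[
\alpha=\min\Big\{\tfrac1{4L\sqrt\chi},\ \tfrac1{32L\Lambda},\ \big(\tfrac{n\Delta}{L\sigma^2K}\big)^{1/2},\ \big(\tfrac\Delta{L^2\nu\sigma^2K}\big)^{1/3},\ \big(\tfrac\Delta{L^2\tau\|M\|\varsigma_0^2}\big)^{1/3}\Big\}.
\]
Then $q\le1/4$, and for every $K$ Theorem \ref{thm:up} gives
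\begin{equation}\label{tuned}
\cG_K=O\left(\sqrt{\frac{L\Delta\sigma^2}{nK}}+\Big(\frac{L\Delta\sigma\sqrt\nu}K\Big)^{2/3}+\frac{L\Delta(\sqrt\chi+\Lambda)+(L^2\Delta^2\tau\|M\|\varsigma_0^2)^{1/3}}K\right).
\end{equation}
By $\|M\|\le n\chi$ and the AM--GM inequality, the last numerator is $O(L\Delta\sqrt\chi+n\tau(L\Delta+\varsigma_0^2))$. For $K\ge K_0$ the first term of \eqref{tuned} dominates all the terms without $\chi$. This proves the upper bound.

For the lower bound, first take identical costs on $\real$. Let $\epsilon^2=\min\{\Delta/(2\alpha K),L\Delta\}$. Start at $0$, let $f'=-\epsilon$ up to the point $K\alpha\epsilon$, and let $f'$ then rise to zero with slope $L$ and stay there. The initial gap is $K\alpha\epsilon^2+\epsilon^2/(2L)\le\Delta$, and exact gradients give $\cG_K=\epsilon^2$.

Next take $f_i(x)=Lx^2/2$ with $f(x^0)=\Delta$ and noise $\pm\sigma$. Then $\Ex|f'(\bar x^k)|^2$ is a convex combination of $2L\Delta$ and $\alpha L\sigma^2/(n(2-\alpha L))$. Since $\sigma^2\le nKL\Delta$, one of these two problems has $\cG_K\ge\frac12\sqrt{L\Delta\sigma^2/(nK)}$.

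If $\chi\ge n\tau^2$, Theorem \ref{thm:low}(b) gives the second term of \eqref{eq:rate}. Otherwise that term is at most the first.
\end{proof}

The burn-in $K_0$ does not depend on $B$. Beyond it, the network and the three matrices affect the order of the rate only through the single number $\chi_K$. For damped ED, linear speedup holds if and only if
\[
\max\{1,\theta K\}=\Omega\big(n\chi_WL\Delta/\sigma^2\big).
\]
So what matters is the accumulated correction $\theta K$, and the amount required does not grow with the horizon.

\begin{corollary}[ED/D$^2$, EXTRA and GT]\label{cor:std}
Let $W\succeq0$. Each of these methods has transient time $O(n^3\nu^2+n/(1-\lambda)^2)$, which is $O(n^3/(1-\lambda)^2)$. If $f$ also satisfies the Polyak--\L{}ojasiewicz (PL) inequality $2\mu(f-f^\star)\le\|\nabla f\|^2$, and $\alpha\le(1-\lambda)/(32L)$, then
\[
\limsup_{K\to\infty}\frac1K\sum_{k<K}\Ex[f(\bar x^k)-f^\star]=O\Big(\frac{\alpha L\sigma^2}{\mu n}+\frac{\alpha^2L^2\nu\sigma^2}\mu\Big).
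\]
\end{corollary}
\begin{proof}
Insert $\tau\le(1-\lambda)^{-1}$ and $\chi_K\le\|M_K\|\le(1-\lambda)^{-2}$ into \eqref{tuned} and \eqref{eq:up}.
\end{proof}
The PL bound concerns time averages, whereas the one in \cite{suda} holds at each iteration. In exchange it has no $\alpha^4$ term, and its step size does not depend on $\mu$.

\subsection{Acceleration by Added Heterogeneity}
The coefficient $c$ in \eqref{split} is at our disposal. We now choose it to put the momentum just below one. The proof is in Appendix \ref{app:acc}.

\begin{theorem}[Acceleration]\label{thm:acc}
Let $W\succeq0$ be vertex-transitive, and let $\lambda\ge3/4$ have multiplicity $m\ge2$. Let each $f_i$ be $L$-smooth and $\mu$-strongly-convex, with $\Delta,\varsigma_0$ as in Assumption \ref{as:cost}, and let $x^\star$ minimize $f$. Set
\[
\alpha=\frac{(1-\lambda)^2}{100L},\qquad\gamma=\sqrt{\alpha\mu(1-\lambda)},\qquad c=\frac{1-\lambda-\gamma}{\alpha\lambda}.
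\]
Run ATC-GT with exact gradients on the costs \eqref{split} built from the eigenspace of $\lambda$. Then
\[
\frac1n\sum_{i=1}^n\|x_i^k-x^\star\|^2\le\frac5\mu\Big(4\Delta+\frac{\varsigma_0^2}L\Big)\Big(1-\frac{(1-\lambda)^{3/2}}{60}\sqrt{\frac\mu L}\Big)^k .
\]
\end{theorem}

\begin{remark}\rm
Here the momentum is $(1-\gamma/(1-\lambda))^2$. Without the added terms, ATC-GT reduces to gradient descent on identical costs, so with any constant step size it needs $\Omega(L/\mu)$ iterations in the worst case. The added terms make every local cost non-convex and improve this dependence to $\sqrt{L/\mu}$. The theorem applies to sufficiently lazy rings, tori and hypercubes. It multiplies the dimension by $m+1$, which is three on a ring. It does not improve on the optimal method of \cite{ogt}.
\end{remark}

\section{Conclusion}
In SUDA, differences between the local Hessians act on the average iterate as momentum, with worst-case coefficient $\alpha^2\delta^2\chi$. This coefficient gives the stability threshold for weak corrections, and $\chi$ gives the rate of every member under Assumption \ref{as:mat} after a burn-in. The same effect accelerates GT when it is introduced on purpose.

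Our threshold is exact only in the limit of weak correction, and the rate is shown to be tight only for $K\ge K_0$ and constant step sizes. We have not determined whether added heterogeneity can reach the optimal network dependence.

\appendix
\section{Proof of Lemma \ref{lem:filter}}\label{app:filter}
\textbf{Part (ii).} We have $s_0=0$, $s_1=1$, and
\[
s_{k+1}-s_k=p(s_k-s_{k-1})-\beta s_k\quad(k\ge1),\qquad s_{k+1}=ps_k+1-\beta\eta_k\quad(k\ge0).
\]
Both recursions have the form $t_{k+1}=pt_k-P'(\xi_k)$, where $t_k=\xi_k-\xi_{k-1}$ and $P$ is a quadratic with $P''=\beta$. Expanding $P(\xi_{k+1})$ and using $2t_kt_{k+1}\le t_k^2+t_{k+1}^2$ and $\beta\le1-p$, we get
\[
P(\xi_{k+1})+\tfrac p2t_{k+1}^2\le P(\xi_k)+\tfrac p2t_k^2-\tfrac{1-p}2t_{k+1}^2 .
\]
For $\xi=s$ and $P(\xi)=\beta\xi^2/2$, this gives $\sum_{k\ge2}t_k^2\le(\beta+p)/(1-p)\le1/(1-p)$. Since $t_1=1$, the third claim follows. For $\xi=\eta$ and $P(\xi)=\beta\xi^2/2-\xi$, it gives
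\[
\tfrac{1-p}2\sum_{l\le k}s_l^2\le\eta_k-\tfrac\beta2\eta_k^2\le\tfrac1{2\beta}.
\]
Hence $0\le\beta\eta_k\le2$. So $|s_{k+1}|\le p|s_k|+1$, and $|s_k|\le1/(1-p)$. This bound and the last display give the other two claims.

\textbf{Part (i).} A gain is at most the supremum of the transfer function over $|z|<1$. In this disk $\mathrm{Re}\frac z{1-z}>-\frac12$, so
\[
\mathrm{Re}\,\frac{D(z)}{1-z}\ge1-p-\frac\beta2\ge\frac{1-p}2 .
\]
Thus $|1-z|\le2|D|/(1-p)$, which proves the first claim.

Suppose that $\beta\le(1-p)^2/4$. Then $\beta\le(1-\sqrt p)^2$, so $D=(1-\rho_1z)(1-\rho_2z)$ with $\rho_1,\rho_2\in[0,1)$. Hence $|D|\ge D(1)=\beta$. Otherwise, use
\begin{equation}\label{Dexp}
D(z)=\beta+(1-p-\beta)(1-z)+p(1-z)^2 .
\end{equation}
This gives $(1-p)^2/4<\beta\le3|D|+4|D|^2/(1-p)^2$, so $|D|\ge(1-p)^2/16$. In both cases the gain of $z/D$ is at most $1/\beta+16\tau^2$. It is also at most $\sum_{k\le K}|s_k|\le K/(1-p)$.

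\textbf{Part (iii).} We showed that $\eta_k\ge0$. By the bounds just proven, $D$ has no zero in the closed unit disk, so $\eta_k\to1/D(1)=1/\beta$. The sequence $Y_k=\sum_{l\le k}\eta_l$ is nondecreasing, with $Y_0=0$ and generating function $Y=z/((1-z)^2D)$. By \eqref{Dexp},
\[
\frac{\beta Y}{(1-z)^2}+\frac{(1-p-\beta)Y}{1-z}+pY=\frac z{(1-z)^4}.
\]
Comparing coefficients of $z^k$ gives $(\beta k^2+(1-p)k+1)Y_k\ge\binom{k+2}3\ge k^3/6$. \qed

\section{Proof of Theorem \ref{thm:up}}\label{app:up}
Drop the index $K$. Put $N=M+16\tau^2I$, $\bar\chi=\chi+16\tau^2$ and $t=\alpha L\Lambda\le1/16$. Then $\alpha L\le\alpha L\tau\le t$ and $\tau\|N\|\le16\Lambda^3$. For a sequence $u$ let $\nrm u^2=\frac1K\sum_{k=0}^{K-1}\Ex\|u^k\|^2$, with an extra factor $1/n$ for network vectors. All such norms below are finite, by smoothness and Assumption \ref{as:noise}.

\subsection{A Smoothed Average}
We first remove the rough part of the noise from $\bar x^k$. Let $r^0=0$, $r^{k+1}=(1-\alpha L)r^k-\alpha\bar w^k$ and $\tilde x^k=\bar x^k-r^k$. Then
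\[
\nrm r^2\le\frac{\alpha\sigma^2}{nL},\qquad \tilde x^{k+1}=\tilde x^k-\alpha u^k,\qquad u^k=\overline{\nabla\f}(\x^k)-Lr^k .
\]
Write $U=\nrm u$. Let $\bz^k=\col\{\nabla f_i(\tilde x^k)-\nabla f(\tilde x^k)\}$, $\bd^0=\mathbf 0$ and $\bd^k=\bz^k-\bz^{k-1}$. The blocks of $\bd^k$ sum to zero and have norm at most $\alpha\delta\|u^{k-1}\|$. By \eqref{chi},
\begin{equation}\label{dN}
\tfrac1n\|\bd^k\|_N^2\le\alpha^2\delta^2\bar\chi\,\|u^{k-1}\|^2 .
\end{equation}
Define the part of the disagreement that is caused by motion, and its increments:
\[
\hat\e=-\alpha\cH(\bz-\bz^0)=-\alpha\cS\bd,\qquad \bv^k=\hat\e^{k+1}-\hat\e^k=-\alpha(\cH\bd)^{k+1}.
\]
Applying Lemma \ref{lem:filter}(i) in each mode gives
\begin{gather}
\nrm{\hat\e}\le\alpha^2\delta\|N\|U,\qquad\nrm{\bv}\le2\alpha^2\delta\tau U,\label{ehat}\\
-\sum_{k\le K}\ip{\bd^k}{\hat\e^k}\le\alpha\sum_{k\le K}\|\bd^k\|_N^2,\qquad
\sum_{k\le K}\|\hat\e^k\|_{N^{-1}}^2\le\alpha^2\sum_{k\le K}\|\bd^k\|_N^2 .\label{work}
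\end{gather}

By \eqref{filter}, the rest of the disagreement is
\[
\e-\hat\e=-\alpha\cH(\bz^0+\w)-\alpha\cH\big(\nabla\f(\x)-\nabla\f(\one\otimes\tilde x)\big).
\]
The noises are uncorrelated across agents and times, so $\Ex\|(\cH\w)^k\|^2\le\sigma^2\sum_l\mathrm{tr}H_l^2$. Also $(\cH\bz^0)^k=S_k\bz^0$. By Lemma \ref{lem:filter}(ii), the first term has norm at most $E_1$, where
\[
E_1^2=\alpha^2\big(2\nu\sigma^2+\tau\|M\|\varsigma_0^2/K\big).
\]
The second term has norm at most $2\alpha L\tau(\nrm{\e-\hat\e}+\nrm{\hat\e}+\nrm r)$. Since $2\alpha L\tau\le1/2$, we get $\nrm{\e-\hat\e}\le2E_1+\nrm r+4\alpha L\tau\nrm{\hat\e}$. With $\delta\le2L$ and \eqref{ehat}, this yields
\begin{equation}\label{rest}
L\nrm{\e-\hat\e}+2L\nrm r\le\cN+128t^3U,\qquad \cN=2LE_1+3L\nrm r .
\end{equation}
Let $\hat g^k=\frac1n\sum_i\nabla f_i(\tilde x^k+\hat e_i^k)$. By smoothness, the left side of \eqref{rest} bounds $\nrm{u-\hat g}$.

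\subsection{Descent Inequality}
Consider the potential
\[
\Phi^k=\frac1n\sum_if_i(\tilde x^k+\hat e_i^k)-\frac1n\ip{\bz^k}{\hat\e^k}.
\]
The blocks of $\hat\e^k$ and of $\bv^k$ sum to zero. In inner products with them, we may therefore replace $\bz^k$ by $\nabla\f(\one\otimes\tilde x^k)$. Smoothness then gives $\Phi^K\ge f^\star-\frac L{2n}\|\hat\e^K\|^2$, and clearly $\Phi^0=f(x^0)$. Next, apply smoothness to each $f_i$ along one step, and use
\[
\ip{\bz^{k+1}}{\hat\e^{k+1}}-\ip{\bz^k}{\hat\e^k}=\ip{\bz^k}{\bv^k}+\ip{\bd^{k+1}}{\hat\e^{k+1}}.
\]
With $b_k=\|\hat\e^k\|\|\bv^k\|+\frac12\|\bv^k\|^2$, we obtain
\[
\Phi^{k+1}-\Phi^k\le-\alpha\ip{\hat g^k}{u^k}+\frac{\alpha^2L}2\|u^k\|^2-\frac1n\ip{\bd^{k+1}}{\hat\e^{k+1}}+\frac Lnb_k .
\]
Note that $\frac12\|\hat\e^K\|^2\le\sum_{k<K}b_k$. By \eqref{ehat},
\[
\frac{2L}{\alpha nK}\sum_{k<K}\Ex b_k\le6\alpha^3L\delta^2\tau\|N\|U^2\le384t^3U^2 .
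\]
Sum the descent inequality over $k<K$, take expectations and divide by $\alpha K$. Using \eqref{dN}, \eqref{work} and \eqref{rest}, we find
\[
U^2\le\frac\Delta{\alpha K}+\cN U+\Big(q+\frac t2+64t^2+512t^3\Big)U^2 .
\]
The terms in $t$ sum to at most $6.5t\le(1-q)/2$. Hence
\begin{equation}\label{U}
U^2\le\frac{4\Delta}{(1-q)\alpha K}+\frac{4\cN^2}{(1-q)^2}.
\end{equation}

\subsection{The Gradient at the Average}
Let $h_i$ be a unit vector along $\hat e_i^k$. The centered vectors $h_i-\bar h$ have norm at most $2$, and $M\one=0$. So $\|\h\|_N^2\le4n\bar\chi$, and
\[
\frac1n\sum_i\|\hat e_i^k\|=\frac1n\ip{\h}{\hat\e^k}\le2\sqrt{\bar\chi/n}\,\|\hat\e^k\|_{N^{-1}} .
\]
By \eqref{dN} and \eqref{work}, the $\nrm\cdot$ norm of this scalar sequence is at most $2\alpha^2\delta\bar\chi U$. Since $\|\nabla f(\bar x^k)-u^k\|\le L\|r^k\|+\frac Ln\sum_i\|e_i^k\|$, inequality \eqref{rest} gives
\[
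\sqrt{\cG_K}\le\cN+\big(1+128t^3+2\alpha^2L\delta\bar\chi\big)U\le\cN+2(1+\alpha^2L\delta\chi)U .
\]
Substituting \eqref{U} and $\cN^2\le8L^2E_1^2+18\alpha L\sigma^2/n$ proves \eqref{eq:up}. \qed

\section{Proof of Theorem \ref{thm:low}}\label{app:low}
We construct costs on which all agents move at constant speed forever, even after the objective starts to rise.

\subsection{The Construction}
Let $\h$ attain \eqref{chi}, with $K=\infty$ in part (a). If $W$ is vertex-transitive, take the eigenspace vectors of Section \ref{sec:trans}. Define
\[
\psi_{i,k}=\sum_{l=1}^k\ip{h_i}{(S_l\h)_i},\qquad\psi_k=\frac1n\sum_i\psi_{i,k},
\]
with empty sums equal to zero. If $\hat h_j$ is the component of $\h$ along the $j$th unit eigenvector, then $\psi_k=\frac1n\sum_{j\ge2}a_j\eta_{j,k}\|\hat h_j\|^2\ge0$. Lemma \ref{lem:filter}(ii) gives $|\psi_{i,k}-\psi_{i,k-1}|\le\omega\tau$.

Fix $c,\epsilon>0$ and let $u^k=k\alpha\epsilon$. Define $\phi_i:\real\to\real$ by $\phi_i(0)=0$ and
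\[
\phi_i'(u^k)=\epsilon\,(\alpha^2c^2\psi_{i,k-1}-1)\qquad(k\ge0).
\]
Let $\phi_i'$ be linear between these points and equal to $-\epsilon$ for $u\le0$. Then $\phi_i'$ is $\alpha c^2\omega\tau$-Lipschitz. For $x=(u,v)$ and $x^0=0$, set
\[
f_i(u,v)=\phi_i(u)+c\,u\ip{h_i}v .
\]
The objective is $f=\phi(u)=\frac1n\sum_i\phi_i(u)$, and $\phi'\ge-\epsilon$. All local gradients agree at $x^0$. Each $f_i$ is $(c+\alpha c^2\omega\tau)$-smooth, and each $f_i-f$ is $(c+2\alpha c^2\omega\tau)$-smooth.

We claim that every agent has first coordinate $u^k$ at time $k$. Suppose this holds up to time $k$. The $v$-gradients at times $l\le k$ are $cl\alpha\epsilon\h$. Their average is zero, so \eqref{filter} gives $\bv^k=-\alpha^2c\epsilon\sum_{l=1}^{k-1}S_l\h$. The $u$-gradient of agent $i$ at time $k$ is therefore
\[
\phi_i'(u^k)-\alpha^2c^2\epsilon\,\psi_{i,k-1}=-\epsilon .
\]
The same holds at all earlier times. By \eqref{filter} there is no disagreement in $u$ at time $k+1$, and the average advances by $\alpha\epsilon$. This proves the claim. In particular, $\|\nabla f(\bar x^k)\|=|\phi'(u^k)|$.

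\subsection{Part (a)}
For $c=1/(\alpha\sqrt{\chi_\infty})$, the hypothesis says that $c+2\alpha c^2\omega\tau<\delta$. Increase $c$ slightly, keeping this inequality. Since $\delta\le L$, both smoothness conditions hold. By Lemma \ref{lem:filter}(iii), $\psi_k\to\chi_\infty$, so
\[
\phi'(u)\to\epsilon(\alpha^2c^2\chi_\infty-1)>0\qquad\text{as }u\to\infty .
\]
Thus $\phi$ is bounded below, $\phi(u^k)\to\infty$, and the gradient norm has a positive limit. The initial gap is proportional to $\epsilon^2$, so it is at most $\Delta$ for small $\epsilon$.

\subsection{Part (b)}
Write $\chi=\chi_K$ and $c_0=1/250$, and put
\[
\epsilon^2=\frac{c_0L\Delta\sqrt\chi}K,\qquad J=\frac\Delta{4\alpha\epsilon^2},\qquad\kappa=\frac KJ=4c_0\alpha L\sqrt\chi .
\]
Since $\chi\le K\tau\le K^2$, we have $\epsilon^2\le c_0L\Delta$ and $J\ge2$. If $\kappa\le2$, then $\epsilon^2\le\min\{\Delta/(2\alpha K),L\Delta\}$, and the first one-dimensional problem in the proof of Corollary \ref{cor:rate} suffices.

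Let $\kappa>2$, and put $\Gamma=2\kappa+\kappa^2\tau/K\le2\kappa^2$. For $k\ge J$ and every $j\ge2$,
\[
\beta_j+\frac{1-p_j}k+\frac1{k^2}\le\Gamma\max\Big\{\beta_j,\frac{1-p_j}K\Big\}.
\]
Lemma \ref{lem:filter}(iii) then gives $\sum_{l\le k}\psi_l\ge k\chi/(6\Gamma)$. Choose $c$ so that $\alpha^2c^2=24\Gamma/\chi$. For $k\ge2J$ we have $k-2\ge k/2\ge J$, and hence
\begin{equation}\label{climb}
\sum_{l=0}^{k-1}\phi'(u^l)=\epsilon\Big(\alpha^2c^2\sum_{l\le k-2}\psi_l-k\Big)\ge k\epsilon .
\end{equation}
Taking $k=K$ and using Jensen's inequality gives $\cG_K\ge\epsilon^2$.

It remains to check Assumption \ref{as:cost}. The trapezoid rule is exact for $\phi'$, and $\phi'(u^k)\ge\phi'(u^0)$. So \eqref{climb} implies $\phi(u^k)\ge0$ for all $k\ge2J$. Since $\phi'\ge-\epsilon$ everywhere and $\phi\ge0$ for $u\le0$, we get $\inf\phi\ge-(2J+1)\alpha\epsilon^2\ge-\Delta$. Finally, $c^2\le768c_0^2L^2$, and
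\[
\alpha c^2\omega\tau=24L\Big(\frac{8c_0\omega\tau}{\sqrt\chi}+\frac{16c_0^2\alpha L\omega\tau^2}K\Big)\le(192c_0+384c_0^2)L .
\]
Thus $c+\alpha c^2\omega\tau\le L$. \qed

\section{Proof of Theorem \ref{thm:acc}}\label{app:acc}
We use a linear-coupling argument \cite{azo}, and treat the averaged local gradients as an inexact gradient as in \cite{quli,lilin}. Put
\[
\varrho=1-\lambda\le\tfrac14,\qquad b=\alpha c\lambda=\varrho-\gamma,\qquad\gamma'=\varrho+b .
\]
Then $\gamma\le\varrho/20$. Write $g^k=\overline{\nabla\f}(\x^k)$ and $\tilde f=f-f^\star$.

\subsection{The Average}
For ATC-GT, $a_j=\lambda_j^2$ and $D_j=(1-\lambda_jz)^2$. By \eqref{momentum}, the transfer function from $-\alpha g^k$ to $\bar x^{k+1}-\bar x^k$ is
\[
\frac{(1-\lambda z)^2}{(1-\lambda z)^2-b^2z^2}=1+\frac{bz}2\Big(\frac1{1-(1-\gamma)z}-\frac1{1-(1-\gamma')z}\Big).
\]
Hence $\bar x^{k+1}=\bar x^k-\alpha g^k+u^k-r^k$, where $u^0=r^0=0$ and
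\[
u^{k+1}=(1-\gamma)u^k-\tfrac{\alpha b}2g^k,\qquad r^{k+1}=(1-\gamma')r^k-\tfrac{\alpha b}2g^k .
\]
Define $y^k=\bar x^k-u^k/(1-\gamma)$ and $\xi^k=\bar x^k+u^k/\gamma-r^k/\gamma'$. Direct substitution gives
\[
y^{k+1}=\bar x^k-\alpha\kappa g^k-r^k,\qquad\xi^{k+1}=\xi^k-\frac{\alpha\varrho^2}{\gamma\gamma'}g^k,\qquad\kappa=1-\frac b{2(1-\gamma)}\in[\tfrac78,1].
\]
Let $\cE^k=2\tilde f(y^k)+Z^k+T^k+P^k$, where
\[
Z^k=\frac{\mu\gamma'}{2\varrho}\|\xi^k-x^\star\|^2,\qquad T^k=\frac{\|u^k\|^2}{\alpha b(1-\gamma)^2},\qquad P^k=\frac{8\|r^k\|^2}{\alpha\gamma'} .
\]
We omit the superscript $k$ where possible. We have $\mu\|u/\gamma\|^2\le T$, $\mu\|r/\gamma'\|^2\le P$ and $\frac34\le\frac{\gamma'}{2\varrho}\le1$. It follows that
\begin{equation}\label{equiv}
\mu\|\bar x-x^\star\|^2\le4\cE,\qquad\cE\le2\tilde f(y)+3\mu\|\bar x-x^\star\|^2+4T+4P,\qquad\cE^0\le4\Delta .
\end{equation}

Let $\ell=\frac1n\sum_i[f_i(x_i)-\ip{\nabla f_i(x_i)}{e_i}]-f^\star$ and $\bt=\nabla\f(\x)-\nabla\f(\one\otimes y)$. Averaging the standard inequalities for smooth strongly-convex functions gives
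\begin{align*}
\tilde f(y^{k+1})&\le\ell+\ip g{y^{k+1}-\bar x}+\tfrac L2\|y^{k+1}-\bar x\|^2+\tfrac L{2n}\|\e\|^2,\\
\ip g{y-\bar x}&\le\tilde f(y)-\ell-\tfrac1{2Ln}\|\bt\|^2,\qquad
\ip g{x^\star-\bar x}\le-\ell-\tfrac\mu2\|\bar x-x^\star\|^2 .
\end{align*}
Expand the squares in $Z^{k+1}$ and $T^{k+1}$, and use convexity and $b/\gamma'\le1/2$ in $P^{k+1}$. This yields
\begin{align*}
2\tilde f(y^{k+1})&\le2\ell-\tfrac{5\alpha}4\|g\|^2-2\ip gr+\tfrac1{2\alpha}\|r\|^2+\tfrac Ln\|\e\|^2,\\
Z^{k+1}&\le Z-\ell+(1-\gamma)\tilde f(y)-\tfrac{\gamma\mu}2\|\bar x-x^\star\|^2+\tfrac\gamma{\gamma'}\ip gr+\tfrac\alpha{12}\|g\|^2,\\
T^{k+1}&\le(1-\gamma)T-\ell+\tilde f(y)-\tfrac1{2Ln}\|\bt\|^2+\tfrac\alpha{12}\|g\|^2,\\
P^{k+1}&\le P-\tfrac8\alpha\|r\|^2+\tfrac\alpha2\|g\|^2 .
\end{align*}
Add these, and use $2|\ip gr|\le\frac\alpha2\|g\|^2+\frac2\alpha\|r\|^2$ and \eqref{equiv}. We obtain
\begin{equation}\label{onestep}
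\cE^{k+1}\le(1-\tfrac\gamma6)\cE+\tfrac Ln\|\e\|^2-\Big(\tfrac1{2Ln}\|\bt\|^2+\tfrac\alpha{12}\|g\|^2+\tfrac4\alpha\|r\|^2\Big).
\end{equation}

\subsection{The Disagreement}
Let $R^2=(1-\gamma/6)^{-1}\le1+\varrho/100$. Write $\|g\|_R^2=\sum_{k<K}R^{2k}\|g^k\|^2$, with an extra factor $1/n$ for network vectors. Since $\lambda R<1$, the gain of each filter in this norm is at most the maximum of its transfer function on $|z|=R$. On that circle,
\[
|1-\lambda_jz|^2=\lambda_j|1-z|^2+(1-\lambda_j)(1-\lambda_jR^2)\ge\lambda_j|1-z|^2+0.99\varrho^2 .
\]
So $\cS$ has gain at most $\lambda^2R/(0.99\varrho^2)$, and $\cH$ has squared gain at most $\lambda^3R^2/(3.96\varrho^2)$. The filter $Q\circ\cH$ is the compression of $\cH$ by the isometry $x_i\mapsto x_ih_i\tran$, so its gain is at most that of $\cH$. The operator applied to $\e$ on the right of \eqref{mom:dis} thus has gain at most
\[
\frac{b^2R^2}{0.99\varrho^2}\Big(\frac1m+\frac14\Big)\le\frac45 .
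\]
Let $\bd^0=\nabla\f(\x^0)-\one\otimes g^0$ and $\bd^k=\nabla\f(\x^k)-\nabla\f(\x^{k-1})$, so that $\cH\nabla\f(\x)=\cS\bd$. We conclude that $\|\e\|_R\le5\alpha\|\cS\bd\|_R\le\|\bd\|_R/(16L)$.

For $k\ge1$ we have $\bd^k=\bt^k+\nabla\f(\one\otimes y^k)-\nabla\f(\x^{k-1})$. Therefore
\[
\|\bd\|_R\le\varsigma_0+\|\bt\|_R+RL\big(\alpha\|g\|_R+\|r\|_R+\|\e\|_R\big).
\]
Combining the two bounds gives $14L\|\e\|_R\le\varsigma_0+\|\bt\|_R+\alpha L\|g\|_R+L\|r\|_R$, and hence
\[
2L\|\e\|_R^2\le\tfrac1{2L}\varsigma_0^2+\tfrac1{2L}\|\bt\|_R^2+\tfrac\alpha{12}\|g\|_R^2+\tfrac4\alpha\|r\|_R^2 .
\]
Multiply \eqref{onestep} by $R^{2(k+1)}$, sum over $k<K$, and insert this inequality. For every $K$,
\[
R^{2K}\cE^K+L\|\e\|_R^2\le4\Delta+\varsigma_0^2/L .
\]
The theorem now follows from \eqref{equiv} and $\frac1n\sum_i\|x_i^k-x^\star\|^2=\|\bar x^k-x^\star\|^2+\frac1n\|\e^k\|^2$. \qed

\end{document}
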